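\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\ensuremath{\mathbb{R}}}
\def\C{\ensuremath{\mathcal{C}}}
\def\X{\ensuremath{\mathcal{X}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]

\title{A Direct Proof of Hardness for Partial Order Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity data is often collected as comparisons between distances, and one would like to represent it in as few dimensions
as possible. McFee and Lanckriet showed that it is NP-hard even to decide whether one dimension suffices. Their proof rests on
the hardness of the Betweenness problem, which comes from a further chain of reductions.

We present a short proof directly from satisfiability. It uses a single type of comparison, which forces every cycle of a given
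directed graph to visit both sides of the origin. The only outside result it needs is Cook's theorem. The resulting instances
are partial orders of triadic comparisons, and all of them can be satisfied in the plane.
\end{abstract}

\section{Introduction}

In retrieval, recommendation and visualization, items are commonly represented by points whose distances should agree with human
judgments of the form ``$i$ and $j$ are closer than $k$ and $\ell$.'' Low-dimensional representations are cheaper to store and
easier to inspect, which leads to a basic question:
\begin{center}
``Can a given set of comparisons be satisfied by points on a line?''
\end{center}

The question can be answered efficiently when a comparison is supplied for every triple of items \citep{fan20}. For general
inputs, \citet[Section~6]{mcfee10} proved that it is NP-hard. They observed that two comparisons can force one point to lie between
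two others, and then invoked the theorem of \citet{opatrny79} that systems of such \emph{betweenness} conditions are NP-hard to
satisfy. This is the simplest earlier proof that we know of, and recent work continues to cite Opatrny for the result
\citep{arvanitakis26}.

The reduction from Betweenness is brief, but only because the combinatorial work has been done elsewhere. Opatrny's theorem is
proved from 2-colorability of hypergraphs of rank three, or from its close relative, not-all-equal 3-SAT
\citep[see][Section~3.1]{bonet11}. Written out, the usual route is
\[
\text{SAT}\;\to\;\text{3-SAT}\;\to\;\text{not-all-equal 3-SAT}\;\to\;\text{Betweenness}\;\to\;\text{embedding in }\R^1 .
\]
Each of the first three steps has its own clause gadget with its own auxiliary elements. The last step needs two small repairs:
an embedding must be perturbed to make it one-to-one, and the comparisons produced need not form a partial order, so
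contradictory outputs must be screened out. Our goal is to replace the whole route by one elementary argument.

\subsection{Contributions}

We reduce SAT to the embedding problem directly. There is one point for each occurrence of a literal, two further points in total,
and one type of comparison. Clauses may have any length, no perturbation is needed, and the output is automatically a partial order.
The key observation (Lemma~\ref{lem:color}) is that satisfying our comparisons on a line is the same as splitting a directed graph
into two acyclic parts. We have not seen this equivalence elsewhere.

The other ingredients have clear precedents. Reading truth values from the two sides of a central point is the idea behind Opatrny's
reduction. \citet{arvanitakis26} also turn a directed graph into comparisons, using one extra point $o$ and one comparison per edge
$u\to v$, in order to prove hardness of approximation. Their comparison says that $o$ is closer to $u$ than to $v$, and such a system
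is satisfiable exactly when the graph is acyclic. Ours says that $u$ is closer to $o$ than to $v$. Partitions into acyclic parts were
introduced by \citet{neumann82}, and \citet{bokal04} proved that the two-part problem is NP-complete. We prove the hardness we need
from scratch, but the devices are known. Clause cycles, a vertex common to all of them, and 2-cycles between opposite literals appear
in \citet[Theorems~1 and~2]{harutyunyan21}, and occurrences serve as vertices in the clique reduction of \citet{karp72}.

Section~\ref{sec:graph} relates embeddings to directed cycles, and Section~\ref{sec:hard} proves the theorem. The appendices contain
two complements, neither of which is needed for the proof.

\subsection{Preliminaries}

Let $\X$ be a finite set. A \emph{comparison} is a tuple $(i,j,k,\ell)\in\X^4$; it is \emph{triadic} if $i=k$. We regard a set $\C$ of
comparisons as a relation on pairs, in which $(i,j)$ precedes $(k,\ell)$, and call it a \emph{partial order} if this relation is
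irreflexive and transitive. A map $g:\X\to\R^d$, not necessarily one-to-one, \emph{satisfies} $\C$ if
\begin{equation}
\|g(i)-g(j)\| < \|g(k)-g(\ell)\| \qquad\text{for all } (i,j,k,\ell)\in\C. \label{eq:sat}
\end{equation}
\citet{mcfee10} ask for a unit margin between the squared distances. Since $\C$ is finite, any solution of~\eqref{eq:sat} attains that
margin after scaling, so the two versions are equivalent.

\begin{defn}[1-POE]
Given a finite set $\X$ and a partial order $\C$ of comparisons, does some $g:\X\to\R$ satisfy $\C$?
\end{defn}

Directed graphs have no loops. A \emph{cycle} is a simple directed cycle, possibly of length two.

\section{Directed graphs on the line}
\label{sec:graph}

We begin by encoding an arbitrary directed graph $G=(V,E)$. Add one new point $o$, and set
\[
\X = V\cup\{o\}, \qquad \C_G=\{(u,o,u,v) ~:~ u\to v \text{ is an edge of } G\}.
\]
In each comparison the first pair contains $o$ and the second does not. No pair can therefore play both roles, so $\C_G$ is irreflexive
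and vacuously transitive: it is a partial order.

After a translation we may assume that $g(o)=0$. The comparison for $u\to v$ then reads
\[
|g(u)| < |g(u)-g(v)|,
\]
and two facts are immediate:
\begin{enumerate}
\item If one of $g(u),g(v)$ is positive and the other is negative, the comparison holds.
\item If both are $\geq0$, or both are $\leq0$, it holds if and only if $|g(v)|>2|g(u)|$.
\end{enumerate}
In words, each edge must cross the origin or more than double the distance from it. A cycle cannot move outward at every step, so it
must cross.

\begin{lemma}\label{lem:color}
$\C_G$ can be satisfied in $\R^1$ if and only if $V$ has a 2-coloring with no monochromatic cycle.
\end{lemma}
\begin{proof}
Given a solution $g$ with $g(o)=0$, color each vertex $u$ according to whether $g(u)>0$. By Fact~2, $|g|$ strictly increases along every
monochromatic edge, so no cycle is monochromatic.

Conversely, given such a coloring, the monochromatic edges form an acyclic graph. Let $t:V\to\{1,\dots,|V|\}$ be a topological order of
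that graph. Put $g(o)=0$, and put $g(u)=3^{t(u)}$ on one color and $g(u)=-3^{t(u)}$ on the other. The comparisons hold by Fact~2 for
monochromatic edges, and by Fact~1 for the rest.
\end{proof}

\section{Hardness of one-dimensional embedding}
\label{sec:hard}

It remains to express a Boolean formula by cycles. We start from the original NP-complete problem \citep{cook71}.

\begin{defn}[SAT]
Given a list of clauses, each a non-empty disjunction of literals (variables or negated variables), is there a truth assignment under
which every clause contains a true literal?
\end{defn}

\begin{theorem}[\citealp{mcfee10}]\label{thm:main}
1-POE is NP-hard, even when all comparisons are triadic.
\end{theorem}
\begin{proof}
Given an instance of SAT, let $G$ have a vertex for each occurrence of a literal, and one more vertex $f$. Its edges are those of
\begin{itemize}
\item a \emph{clause cycle} $f\to u_1\to\dots\to u_k\to f$ for each clause, where $u_1,\dots,u_k$ are the occurrences in that clause, and
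\item a \emph{conflict cycle} $u\to v\to u$ for each two occurrences $u,v$ of opposite literals.
\end{itemize}
The partial order $\C_G$ is triadic and can be built in polynomial time. By Lemma~\ref{lem:color}, it suffices to show that the formula
is satisfiable if and only if $G$ has a 2-coloring with no monochromatic cycle.

Given such a coloring, call the color of $f$ \emph{false} and the other color \emph{true}. The conflict cycles ensure that no two true
occurrences are opposite, so some assignment makes all of their literals true. The clause cycles ensure that every clause has a true
occurrence, so this assignment satisfies the formula.

Given a satisfying assignment, color each occurrence by its truth value, and color $f$ false. Every conflict edge joins different colors,
so a monochromatic cycle could use only clause edges. Since clause cycles meet only at $f$, it would be a clause cycle. But each clause
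cycle contains both $f$ and a true occurrence.
\end{proof}

The problem also lies in NP, and so is NP-complete. Indeed, once the left-to-right order of the points is guessed (with ties permitted),
every distance is a linear function of the coordinates. By scaling, each strict inequality in~\eqref{eq:sat} may be replaced by a gap of
at least $1$, which leaves a linear program.

An algorithm that finds the least dimension $d\geq1$ in which $\C$ can be satisfied would decide 1-POE. Minimizing dimension under
partial order constraints is therefore NP-hard as well.

\section{Conclusion}

We have derived the hardness of one-dimensional partial order embedding from Cook's theorem alone. The geometry enters through one
comparison, under which every directed cycle must visit both sides of the origin. Long cycles then express the clauses of a formula, and
cycles of length two express negation.

\appendix

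\section{Embeddability in the plane}

In this appendix, we show that every instance built in Theorem~\ref{thm:main} can be satisfied in $\R^2$, whether or not the formula is
satisfiable.

Divide the occurrences into four classes, according to whether the literal is negated and whether its position in the clause is odd. Let
$f$ form a fifth class. Every edge of $G$ joins different classes. Map the classes to the five corners of a regular pentagon inscribed in
the unit circle, and map $o$ to the center. For each edge $u\to v$,
\[
\|g(u)-g(o)\| = 1 < 2\sin(\pi/5) \leq \|g(u)-g(v)\|.
\]
Thus 1-POE remains NP-hard when a solution in the plane is supplied with the input.

\section{Relationship to undirected coloring}

If one is content with non-triadic comparisons, and takes the NP-hardness of graph 3-colorability \citep{garey76} as given, there is a
second short proof that 1-POE is NP-hard. It uses the familiar view of a coloring as a placement of the vertices in a short interval, with
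adjacent vertices far apart.

Let $(V,E)$ be a simple undirected graph with $E\neq\emptyset$. Add four points $p_0,\dots,p_3$, to serve as a ruler, and take the
comparisons
\[
(p_{i-1},p_i,u,v) \quad (1\leq i\leq 3,\ uv\in E), \qquad\qquad (u,v,p_0,p_3) \quad (u,v\in V,\ u\neq v).
\]
Together with the three implied comparisons $(p_{i-1},p_i,p_0,p_3)$, these form a partial order.

Given a proper 3-coloring, we satisfy them by placing the color classes at $0,4,8$ and the ruler at $0,3,6,9$. Conversely, let $g$ be a
solution, and let $\delta=\min_{uv\in E}|g(u)-g(v)|$. Each step of the ruler is shorter than $\delta$, so $|g(p_0)-g(p_3)|<3\delta$. Hence
$g(V)\subseteq[0,3\delta)$ after a translation, and $v\mapsto\lfloor g(v)/\delta\rfloor$ is a proper 3-coloring.

\end{document}
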